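# Balancing Fairness and Efficiency with Ideal Models of Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Hooker combine leximax fairness with utilitarianism by solving a sequence of mixed integer programs. Their model for the first stage is sharp, but their models for the later stages generally are not, even after valid inequalities are added. We give an ideal, and therefore sharp, model for every stage. It allows arbitrary group sizes and a separate utility range for each party. With $m$ remaining parties and at most $r$ distinct lower bounds, it has $m$ binary variables and $O(mr)$ constraints. Both counts are best possible in general: for $m\ge3$, no mixed integer convex model can use fewer integer variables, and in the worst case every sharp linear model has $\Omega(mr)$ constraints. For the common bounds assumed by Chen and Hooker, our model has linear size, and we list all facets of the convex hull.

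## 1 Introduction

A health authority that funds treatments, or an emergency planner who locates shelters, usually cares both about total benefit and about the people who fare worst. Objective functions that express both concerns are often not concave, and integer variables are needed to optimize them. The bounds available to a solver then depend on how well the linear relaxation describes the objective.

Chen and Hooker (2020, 2022) propose such a criterion. It gives priority to parties whose utility is within a threshold $\Delta$ of the lowest, and it determines the utilities in increasing order, with one mixed integer/linear program (MILP) per stage. The first stage uses the model of Hooker and Williams (2012), whose relaxation gives the convex hull. For the later stages, Chen and Hooker supply a correct model and a family of valid inequalities. They note that these give the convex hull for at most three parties, but not for four or more.

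A second limitation is that the existing analysis treats the ranges of all utilities alike. In applications each party has its own range. A patient's utility lies between the outcomes with and without treatment, and a neighborhood's travel distance lies between the distances to the nearest and farthest sites.

We remove both limitations. Consider any stage, with $m$ remaining parties of arbitrary sizes, whose utilities range over a box with at most $r$ distinct lower bounds. We obtain three results.

1. There is an **ideal model** with $m$ binary variables, $O(m)$ continuous variables and $O(mr)$ constraints (Theorems 2 and 3).
2. In the later-stage setting of Chen and Hooker, the convex hull has exactly $1+m(2^{m-1}-1)$ facets besides the variable bounds, and we give them in closed form (Theorem 4). The known valid inequalities account for $m+1$ of them.
3. The model has **optimal size**. For $m\ge 3$ and nondegenerate bounds, $m$ integer variables are necessary (Theorem 5). For each $r<m$, there is a box on which every sharp model has at least $r(m-r)/4$ inequalities, whatever auxiliary variables it uses (Theorem 6).

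Section 2 reviews earlier formulations, and Section 3 states the stage problems. Sections 4, 5 and 6 present the three results in order. Section 7 explains how to use the model. The proofs of the lower bounds appear in two appendices.

## 2 Existing Formulations

### 2.1 Threshold Criteria

The threshold criterion originates with Williams and Cookson (2000), who treat two persons. Hooker and Williams (2012) extend it to any number of groups. Their model is sharp on the domain given by $u\ge0$ and $u_i-u_j\le M$ for all $i,j$. Theorem 6 implies that neither this model nor any other of linear size can remain sharp under all individual bounds.

The later-stage model of Chen and Hooker (2020) has $2m$ binary variables, half of which serve only to locate the smallest utility. Chen and Hooker (2023) survey these and other fairness models. We know of no earlier compact sharp model for the later stages, and of none for any stage under individual bounds.

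### 2.2 General Convexification Methods

The disjunctive method of Balas (1998), applied to the sets of parties that may lie above the threshold, gives a model of exponential size. Our model can be viewed as a projection of a much smaller disjunction, taken over the extreme values of the lowest utility. The multipliers of this disjunction need not be integer.

The later-stage objective is supermodular. The closest general results are therefore the envelopes of Tawarmalani, Richard and Xiong (2013) and the ideal formulations of He and Tawarmalani (2022) for discretized supermodular functions. These rest on exponential families of staircase inequalities. The first-stage objective is not supermodular.

Our proof of idealness represents a fractional point by step functions on the unit interval, following Zuckerberg (2016); see also Bärmann and Schneider (2021). The constraints use the familiar expression of a tail average through expected excesses (Rockafellar and Uryasev 2000, Ogryczak and Tamir 2003).

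### 2.3 Lower Bounds

We count integer variables with the midpoint lemma of Lubin, Zadik and Vielma (2017). We count inequalities through the slack factorization of Yannakakis (1991). Our argument resembles the covering bounds studied by Fiorini et al. (2013), but it compares orders of magnitude of slacks as well as their zero patterns. That general idea also underlies the tropical bounds of Shitov (2015).

## 3 Defining the Stage Problems

At stage $k$ of the Chen–Hooker procedure, $k-1$ of the $n$ utilities have been fixed at values $\bar u_{i_1}\le\dots\le\bar u_{i_{k-1}}$. We label the remaining parties $I=\{1,\dots,m\}$, where $m=n-k+1$. Party $i$ is a group of size $s_i>0$ whose members each receive utility $u_i$. Individuals correspond to $s_i=1$. We write $S=\sum_{i\in I}s_i$, $u_{\min}=\min_{i\in I}u_i$ and $a^+=\max\{a,0\}$.

Let $\Delta>0$, and for $k\ge2$ let $T=\bar u_{i_1}+\Delta$. Up to an additive constant, the social welfare function to be maximized is

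$$
f(u)=\begin{cases}
S\,u_{\min}+\sum_i s_i(u_i-u_{\min}-\Delta)^+ & \text{at the first stage},\\[2pt]
S\min\{T,u_{\min}\}+\sum_i s_i(u_i-T)^+ & \text{at a later stage}.
\end{cases}
\tag{1}
$$

To treat the two cases together, we define a *floor* $w(u)$ and a function $g$ by

$$
\begin{array}{lll}
w(u)=u_{\min}, & g(w,u_i,\delta)=w+\delta(u_i-w-\Delta) & \text{(first stage)},\\[2pt]
w(u)=\min\{T,u_{\min}\}, & g(w,u_i,\delta)=w+\delta(u_i-T) & \text{(later stage)}.
\end{array}
$$

Then

$$
f(u)=\sum_i s_i\phi_i(u),\qquad \phi_i(u)=\max_{\delta\in\{0,1\}}g\big(w(u),u_i,\delta\big).
\tag{2}
$$

For $\delta\in\{0,1\}$, the function $g$ is nondecreasing in $w$.

The utilities range over a nonempty bounded box $B=\prod_i[\ell_i,h_i]$. The set to be modeled is the hypograph

$$
\mathcal H=\{(u,z): u\in B,\ z\le f(u)\}.
$$

As in the earlier work, resource constraints are added after $\mathcal H$ has been modeled. The problem $P'_k$ of Chen and Hooker, for $k\ge2$, is the special case in which every $\ell_i=\bar u_{i_{k-1}}$ and every $h_i=\bar u_{i_1}+M$.

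A *model* is a polyhedron $Q$ in $(u,z)$ and further variables, some of which are declared integer. It is *correct* if its mixed integer points project onto $\mathcal H$. A correct model is *sharp* if $Q$ projects onto $\operatorname{conv}\mathcal H$, and *ideal* if $Q$ is the convex hull of its mixed integer points. An ideal model is sharp, because projection commutes with taking convex hulls.

## 4 Mixed Integer Programming Model

Let $W=\min_i h_i$ at the first stage, and $W=\min\{T,\min_i h_i\}$ at a later stage. Let $b_0<\dots<b_{r-1}$ be the distinct lower bounds $\ell_i$ that are smaller than $W$, and put $b_r=W$. Thus $0\le r\le m$, and $b_0\le w(u)\le b_r$ on $B$.

Define $p(i)$ by $b_{p(i)}=\min\{\ell_i,W\}$. For every $w\le b_r$ we then have

$$
\max\{w,\ell_i\}=\ell_i+(w-b_{p(i)})^+ .
\tag{3}
$$

In the model, $y_j$ represents $(w-b_j)^+$, $x_i$ represents $u_i-\max\{w,\ell_i\}$, and $v_i$ represents the contribution of party $i$. All stages share the constraints

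$$
\begin{array}{ll}
z\le\sum_i s_iv_i & (a)\\[4pt]
y_r=0,\qquad 1\ge\dfrac{y_0-y_1}{b_1-b_0}\ge\dots\ge\dfrac{y_{r-1}-y_r}{b_r-b_{r-1}}\ge0 & (b)\\[8pt]
u_i=\ell_i+y_{p(i)}+x_i,\quad x_i\ge0,\quad u_i\le h_i,\qquad i\in I & (c)\\[4pt]
0\le\delta_i\le1,\quad \delta_i\text{ integer},\qquad i\in I. & (d)
\end{array}
\tag{4}
$$

When $r=0$, constraint (4b) is just $y_0=0$. At the first stage we add, for each $i\in I$,

$$
\begin{array}{lll}
v_i\le b_j+y_j+(h_i-\Delta-b_j)\delta_i, & 0\le j\le r & (a)\\[3pt]
v_i\le b_j+y_j+x_i+(\ell_i-\Delta-b_j)\delta_i, & 0\le j\le p(i). & (b)
\end{array}
\tag{5}
$$

At a later stage we add instead, for each $i\in I$,

$$
\begin{array}{lll}
v_i\le b_0+y_0+(h_i-T)\delta_i & & (a)\\[3pt]
v_i\le b_0+y_0+x_i+y_j+(\ell_i+b_j-b_{p(i)}-T)\delta_i, & p(i)\le j\le r. & (b)
\end{array}
\tag{6}
$$

We call the result the *stage model*. It has $m$ binary variables, $3m+r+2$ continuous variables, and at most $2mr+6m+r+2$ inequalities. We first identify a family of feasible points.

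**Lemma 1.** Let $w\in[b_0,b_r]$, let $u\in B$ satisfy $u_i\ge w$ for all $i$, and let $\delta\in\{0,1\}^m$. Set $y_j=(w-b_j)^+$ and $x_i=u_i-\max\{w,\ell_i\}$. If $v_i\le g(w,u_i,\delta_i)$ for all $i$ and $z\le\sum_i s_iv_i$, then the resulting point is feasible in the stage model.

*Proof.* The function $b\mapsto(w-b)^+$ is convex, has slopes in $[-1,0]$, and vanishes at $b_r$. This gives (4b), and (3) gives (4c). Note also that $b_j+y_j=\max\{w,b_j\}$, and in particular $b_0+y_0=w$.

If $\delta_i=0$, every right-hand side in (5) and (6) is at least $w=g(w,u_i,0)$. If $\delta_i=1$, the right-hand sides of (5a) and (5b) are

$$
h_i-\Delta+y_j\qquad\text{and}\qquad u_i-\Delta+y_j-y_{p(i)},
$$

and those of (6a) and (6b) are

$$
w+h_i-T\qquad\text{and}\qquad w+u_i-T+\max\{w,b_j\}-\max\{w,b_{p(i)}\}.
$$

Each is at least $g(w,u_i,1)$ in the stated range of $j$. ∎

**Theorem 2.** The stage model is correct.

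*Proof.* Given $(u,z)\in\mathcal H$, apply Lemma 1 with $w=w(u)$, $v_i=\phi_i(u)$, and $\delta_i$ a maximizer in (2).

Conversely, consider a feasible point. By (4b), every $y_j$ is nonnegative, and $b_j+y_j$ is nondecreasing in $j$. So $u\in B$ by (4c). The number $w'=b_0+y_0$ satisfies $w'\le b_r=W$, and $w'\le b_{p(i)}+y_{p(i)}\le u_i$ for all $i$. Hence $w'\le w(u)$.

If $\delta_i=0$, then (5a) with $j=0$, or (6a), gives $v_i\le w'$. If $\delta_i=1$, then (5b) or (6b) with $j=p(i)$ gives $v_i\le g(w',u_i,1)$. In both cases $v_i\le\phi_i(u)$, and so $z\le f(u)$. ∎

**Theorem 3.** The stage model is ideal, for every stage, every box and all group sizes.

*Proof.* Fix a point of the linear relaxation. We construct a random feasible mixed integer point that takes finitely many values and has the given point as its expectation. Let $\xi$ be uniform on $(0,1)$.

*The floor.* For $j=1,\dots,r$, let $\rho_j=(y_{j-1}-y_j)/(b_j-b_{j-1})$. Define

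$$
\tilde w=b_0+\sum_{j=1}^r(b_j-b_{j-1})\,\mathbf 1\{\xi<\rho_j\}.
$$

By (4b), $\tilde w$ takes values in $\{b_0,\dots,b_r\}$, and $\Pr(\tilde w\ge b_j)=\rho_j$. It is nonincreasing in $\xi$. Telescoping gives

$$
\mathbb E(\tilde w-b_j)^+=y_j,\qquad j=0,\dots,r.
\tag{7}
$$

*The parties.* Fix $i$ and write $p=p(i)$. Let $\tilde\delta_i=\mathbf 1\{\xi>1-\delta_i\}$ at the first stage, and $\tilde\delta_i=\mathbf 1\{\xi<\delta_i\}$ at a later stage. In both cases $\mathbb E\tilde\delta_i=\delta_i$.

Put $\tilde a=\max\{\tilde w,\ell_i\}$, so that $\tilde a\le h_i$. By (3), (7) and (4c), we have $\mathbb E\tilde a=u_i-x_i$. Define

$$
\tilde u_i=\tilde a+\big(\theta_1\tilde\delta_i+\theta_0(1-\tilde\delta_i)\big)(h_i-\tilde a).
$$

Start with $\theta_0=\theta_1=0$, raise $\theta_1$ to 1, and then raise $\theta_0$ to 1. The expectation of $\tilde u_i$ moves continuously from $u_i-x_i$ to $h_i$, and we stop when it equals $u_i$. At that moment one of the following holds:

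- (A) $\theta_1=1$, and so $\mathbb E[\tilde\delta_i\tilde u_i]=h_i\delta_i$.
- (B) $\theta_0=0$, and so $\mathbb E[\tilde\delta_i\tilde u_i]=\mathbb E[\tilde\delta_i\tilde a]+x_i$.

Let $\tilde g_i=g(\tilde w,\tilde u_i,\tilde\delta_i)$. We show that $\mathbb E\tilde g_i$ equals the right-hand side of one of the constraints on $v_i$.

*First stage.* Since $\tilde w$ is monotone in $\xi$, there is an index $c$ such that $\tilde w\le b_c$ when $\tilde\delta_i=1$, and $\tilde w\ge b_c$ when $\tilde\delta_i=0$. By (7), $\mathbb E[(1-\tilde\delta_i)\tilde w]=(1-\delta_i)b_c+y_c$. Therefore

$$
\mathbb E\tilde g_i=b_c+y_c+\mathbb E[\tilde\delta_i\tilde u_i]-(\Delta+b_c)\delta_i .
$$

In case (A), this is the right-hand side of (5a) for $j=c$.

In case (B) with $c\le p$, we have $\tilde a=\ell_i$ whenever $\tilde\delta_i=1$. We obtain the right-hand side of (5b) for $j=c$.

In case (B) with $c>p$, we have $p<r$ and hence $\ell_i=b_p$. Thus $\tilde u_i=\tilde a=\tilde w$ whenever $\tilde\delta_i=0$. It follows that $\mathbb E\tilde g_i=u_i-\Delta\delta_i$, which is the right-hand side of (5b) for $j=p$.

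*Later stage.* Here

$$
\mathbb E\tilde g_i=b_0+y_0+\mathbb E[\tilde\delta_i\tilde u_i]-T\delta_i .
$$

In case (A), this is the right-hand side of (6a).

In case (B), choose $c$ such that $\tilde w\ge b_c$ when $\tilde\delta_i=1$, and $\tilde w\le b_c$ when $\tilde\delta_i=0$. With $j=\max\{c,p\}$, the identity

$$
\tilde\delta_i(\tilde w-b_p)^+=(\tilde w-b_j)^++(b_j-b_p)\tilde\delta_i
$$

holds for both values of $\tilde\delta_i$. By (3) and (7), $\mathbb E[\tilde\delta_i\tilde a]=y_j+(\ell_i+b_j-b_p)\delta_i$. So $\mathbb E\tilde g_i$ is the right-hand side of (6b) for this $j$.

*Assembling the point.* In every case $\mathbb E\tilde g_i\ge v_i$. Set

$$
\tilde v_i=\tilde g_i-(\mathbb E\tilde g_i-v_i),\qquad
\tilde z=\sum_i s_i\tilde v_i-\Big(\sum_i s_iv_i-z\Big),
$$

and define $\tilde y,\tilde x$ from $\tilde w,\tilde u$ as in Lemma 1. By that lemma, every outcome is a feasible mixed integer point. All coordinates are step functions of $\xi$, and each has the required expectation. ∎

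The proof uses only two of the constraints (5) or (6) for each party, and the index $c$ that selects them can be found by binary search among the $\rho_j$. If a point satisfies the linear constraints in (4) and these $2m$ inequalities, it lies in the convex hull and so satisfies all the others. The constraints can therefore be separated with $O(m\log(r+2))$ arithmetic operations.

## 5 A Complete Set of Valid Inequalities

We now specialize to the later-stage problem of Chen and Hooker. Here $B=[L,U]^m$, with $L=\bar u_{i_{k-1}}$ and $U=\bar u_{i_1}+M>T$. If $L\ge T$, then $f$ is linear, so we assume $L<T<U$. Then $r=1$, and the substitution $w=L+y_0$ turns the stage model into

$$
\begin{array}{ll}
z\le\sum_i s_iv_i,\qquad L\le w\le T, &\\[3pt]
v_i\le w+(U-T)\delta_i, & i\in I,\\[3pt]
v_i\le w+u_i-L-(T-L)\delta_i, & i\in I,\\[3pt]
v_i\le u_i,\qquad w\le u_i\le U,\qquad \delta_i\in\{0,1\}, & i\in I.
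\end{array}
\tag{8}
$$

This is an ideal model of $P'_k$ of linear size. Its projection has a closed form. Let $\beta=(U-T)/(U-L)$, which is the coefficient that appears in the inequalities of Chen and Hooker.

**Theorem 4.** The concave envelope of $f$ on $[L,U]^m$ is

$$
\hat f(u)=\sum_{i\in I}s_i\min\{u_i,\ u_{\min}+\beta(u_i-L)\}.
\tag{9}
$$

The set $\operatorname{conv}\mathcal H$ is described by the bounds $L\le u_i\le U$ and the inequalities

$$
z\le\sum_{i\notin A}s_iu_i+\sum_{i\in A}s_i\big(u_j+\beta(u_i-L)\big),\qquad j\in I,\ A\subseteq I\setminus\{j\}.
\tag{10}
$$

There are $1+m(2^{m-1}-1)$ distinct inequalities in (10), and each defines a facet.

*Proof.* By Theorem 3, the envelope at $u$ is the largest $z$ allowed by the relaxation of (8). One upper bound on $v_i$ increases with $\delta_i$, and another decreases. They meet at $\delta_i=(u_i-L)/(U-L)\in[0,1]$, where both equal $w+\beta(u_i-L)$. So the largest $v_i$ is $\min\{u_i,w+\beta(u_i-L)\}$, and the best choice of $w$ is $\min\{T,u_{\min}\}$.

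We have $T+\beta(u_i-L)\ge u_i$ on $[L,U]$, because this holds at both endpoints. Replacing $w$ by $u_{\min}$ therefore changes none of the minima, which proves (9).

Each right-hand side in (10) is at least $\hat f(u)$. Equality holds when $u_j=u_{\min}$ and $A=\{i:u_i>u_j+\beta(u_i-L)\}$, a set that does not contain $j$. This proves the description.

Now fix $j$ and $A$. For small $\epsilon>0$, choose an interior point of $B$ with $u_j=L+\epsilon$, with $u_i-L>\epsilon/(1-\beta)$ for $i\in A$, and with $\epsilon<u_i-L<\epsilon/(1-\beta)$ for the other $i$. Near this point, $\hat f$ coincides with the right-hand side of (10). So the inequality defines a facet.

Finally, the coefficient of $u_i$ is less than $s_i$ exactly when $i\in A$. If $A\ne\emptyset$, it exceeds $s_i$ exactly when $i=j$. The inequalities with $A\ne\emptyset$ are therefore distinct, and $A=\emptyset$ contributes one more. ∎

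The valid inequalities of Chen and Hooker are the cases $A=\emptyset$ and $A=I\setminus\{j\}$. These exhaust (10) exactly when $m\le2$, which explains why they suffice for $n\le3$.

For example, take three individuals, $(L,T,U)=(0,1,2)$ and $u=(\tfrac12,\tfrac12,2)$. The known inequalities allow $z=11/4$. Inequality (10) with $j=1$ and $A=\{3\}$ gives $z\le5/2=f(u)$.

## 6 Minimum Size of a Model

We first consider integer variables. Here we allow *mixed integer convex models*, in which $Q$ may be any convex set and the integer variables may be unbounded. The following is proved in Appendix 1.

**Theorem 5.** Let $m\ge3$. At the first stage, suppose that $B$ contains a cube $[a,a+M]^m$ with $M>3\Delta$. At a later stage, suppose that $\ell_i<T<h_i$ for all $i$. Then every correct mixed integer convex model has at least $m$ integer variables.

In particular, (8) has the fewest possible integer variables when $m\ge3$.

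We turn to the number of constraints. The size of the stage model grows from linear to quadratic as the lower bounds become more varied. The next theorem, proved in Appendix 2, shows that this growth is unavoidable even if one asks only for sharpness. It places no restriction on auxiliary variables, integer variables, equations or coefficients.

**Theorem 6.** Consider either type of stage, and let $1\le r<m$.

(a) For any group sizes, there are a threshold and a box with $r$ distinct lower bounds for which every sharp model has at least $r(m-r)/4$ inequalities.

(b) If $r\ge2$ and all $s_i=1$, there is an instance with $r$ distinct lower bounds, whose data are rational numbers of $O(m\log m)$ bits, for which every sharp model has at least $r(m-r)/\log_2(3r)$ inequalities.

Apply part (a) with $\min\{r,\lfloor m/2\rfloor\}$ in place of $r$, and combine it with Theorem 3. For $m\ge2$ and $1\le r\le m$, the worst-case size of a smallest sharp model, over boxes with at most $r$ distinct lower bounds, is then $\Theta(mr)$. The same holds for ideal models. Over all boxes the size is $\Theta(m^2)$.

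The instance in part (a) uses numbers of exponential bit length. Part (b) shows that restricting to polynomial bit length costs at most a logarithmic factor.

One cannot extend Theorem 3 to a compact sharp model that includes a general budget constraint. Take $B=[0,1]^m$, let $\Delta$ or $T$ equal $1/2$, and impose a knapsack inequality on $u_2,\dots,u_m$. When $u_1=0$, we have $f(u)\le\frac12\sum_is_iu_i$, with equality exactly when $u$ is binary. Adding the equations $u_1=0$ and $z=\frac12\sum_is_iu_i$ to the relaxation of a sharp model therefore gives an extended formulation of the 0–1 knapsack polytope. Pokutta and Van Vyve (2013) show that some knapsack polytopes with $d$ items require $2^{\Omega(\sqrt d)}$ inequalities in every extended formulation.

## 7 Step-by-Step Practical Guide

The stage model can replace the existing models in the Chen–Hooker procedure as follows.

*Step 1.* Find valid bounds $\ell_i\le u_i\le h_i$ for the remaining parties. At stage $k\ge2$, replace $\ell_i$ by $\max\{\ell_i,\bar u_{i_{k-1}}\}$.

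*Step 2.* Sort the lower bounds to obtain $b_0,\dots,b_r$ and the indices $p(i)$.

*Step 3.* Maximize $z$ subject to the resource constraints, the utilities already fixed, and (4) together with (5) or (6). If $r$ is large, generate (5) or (6) as needed by the separation rule in Section 4.

By Theorem 2, each stage has the same optimal utility vectors as in the original procedure. By Theorem 3, its relaxation is at least as tight as the one obtained by adding the same resource constraints to any other correct model of $\mathcal H$.

## 8 Conclusion

Every stage of the leximax–utilitarian procedure has an ideal model, for arbitrary group sizes and individual bounds. With common bounds, the model has linear size, and the later-stage convex hull has a closed form. In general, the number of integer variables is the smallest possible, and the number of constraints is optimal up to a constant factor in the worst case.

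We have not carried out computational experiments. We also leave open whether the logarithm in Theorem 6(b) can be removed for data of polynomial bit length.

## Appendix 1

This appendix establishes the bound on the number of integer variables.

*Proof of Theorem 5.* Say that $u,u'\in B$ *conflict* if

$$
2f\big((u+u')/2\big)<f(u)+f(u').
$$

In that case, feasible points above $(u,f(u))$ and $(u',f(u'))$ cannot have integer coordinates that agree modulo 2. Otherwise their midpoint would be feasible and would project outside $\mathcal H$. This is the midpoint lemma. It therefore suffices to find $2^{m-1}+1$ vectors that conflict pairwise.

Call party $i$ *high* in $u$ if $g(w(u),u_i,1)>g(w(u),u_i,0)$, and *low* if the reverse strict inequality holds. Two vectors conflict if both of the following hold:

- some party's utility equals the floor in both vectors;
- some party is high in one vector and low in the other.

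Indeed, the first condition makes the floor affine on the segment between the vectors. By (2), each $\phi_i$ is then a maximum of two affine functions on that segment. The second condition makes the midpoint inequality strict for one party.

Number the parties so that party 2 has the smallest size. For each $J\subseteq I$ with $1\in J$, let $u^J$ have entries $a_0$ on $J$ and $a_1$ elsewhere. We make one exception: the second entry of $u^{\{1\}}$ is $a_2$. Let $u^*=(a_1,a_3,\dots,a_3)$. The four values are chosen as follows.

- At the first stage, translate so that the cube is $[0,M]^m$, and take $(a_0,a_1,a_2,a_3)=(0,M,M-2\Delta,0)$.
- At a later stage, translate and rescale so that $T=0$ and $[-1,1]^m\subseteq B$. Take $(a_0,a_1,a_2,a_3)=(-\epsilon,1,\epsilon,-1)$ with $\epsilon>0$ small.

These changes of coordinates preserve conflicts.

In $u^J$, the parties in $J$ are low and at the floor, and all others are high. In $u^*$, party 1 is high, and all others are low and at the floor. The criterion above therefore covers every pair except $u^{\{1\}}$ and $u^*$. Let $u^\circ$ be the midpoint of this pair.

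At the first stage,

$$
f(u)=\sum_is_iu_i-\sum_is_i\min\{u_i-u_{\min},\Delta\}.
$$

The second sum equals $\Delta(S-s_1)$ at $u^{\{1\}}$ and $\Delta s_1$ at $u^*$. All entries of $u^\circ$ equal $M/2$, except that $u^\circ_2=M/2-\Delta$. So the second sum equals $\Delta(S-s_2)$ at $u^\circ$. This exceeds $\Delta S/2$ because $s_2\le S/3$, and the pair conflicts.

At a later stage, $2u^\circ=(1-\epsilon,\epsilon-1,0,\dots,0)$. Substitution in (1) gives

$$
f(u^{\{1\}})+f(u^*)-2f(u^\circ)=(S-s_1-s_2)-(2S-s_1-s_2)\epsilon .
$$

Since $m\ge3$, this is positive for small $\epsilon$, and again the pair conflicts. ∎

## Appendix 2

This appendix proves Theorem 6. We describe an instance, compute the slacks of some valid inequalities, and then count the inequalities of a sharp model.

**The instance.** Let $d=m-r$. We call $r$ of the parties *markers* and write their utilities as $q_j\in[j,r]$, for $j=0,\dots,r-1$. We also let $q_r$ denote the constant $r$. The other parties are *testers*, with utilities $u_i\in[0,h_i]$ and sizes $s_i$, for $i=1,\dots,d$. The bounds $h_i>2r$ are chosen below.

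Take $\Delta=r$ at the first stage, and $T=2r$ at a later stage. Throughout the box, the floor $w$ satisfies $0\le w\le q_j$ for $j=0,\dots,r$. Each marker's contribution in (2) equals $w$ and is thus at most $q_0$.

For a tester $i$ and $j\in\{0,\dots,r\}$, define

$$
\begin{array}{lll}
\gamma_{ij}=\dfrac{\Delta}{h_i-j}, & \lambda_{ij}=(1-\gamma_{ij})u_i+\gamma_{ij}q_j & \text{(first stage)},\\[10pt]
\gamma_{ij}=\dfrac{h_i-T}{h_i-j}, & \lambda_{ij}=(1-\gamma_{ij})q_0+\gamma_{ij}(u_i+q_j-j) & \text{(later stage)}.
\end{array}
$$

Then $0<\gamma_{ij}<1$. We claim that $\phi_i\le\lambda_{ij}$ on the box. At both stages $\lambda_{ij}\ge w$, since $u_i,q_0,q_j\ge w$ and $q_j\ge j$. At the first stage we also have

$$
\lambda_{ij}\ge u_i-\gamma_{ij}(u_i-j)\ge u_i-\Delta .
$$

At a later stage we also have

$$
\lambda_{ij}\ge w+\gamma_{ij}(u_i-j)=w+u_i-T+(1-\gamma_{ij})(h_i-u_i)\ge w+u_i-T .
$$

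This proves the claim. Let $S'$ be the total size of the markers. For every $\pi\in\{0,\dots,r\}^d$, the linear inequality

$$
z\le S'q_0+\sum_{i=1}^d s_i\lambda_{i\pi_i}
\tag{11}
$$

is therefore valid for $\operatorname{conv}\mathcal H$.

**Test points.** For $t\in\{0,\dots,r-1\}$ and $Y\subseteq\{1,\dots,d\}$, we define a point $P(t,Y)\in\mathcal H$. Its marker utilities are $q_j=\max\{t,j\}$, and its coordinate $z$ equals the value of $f$. At the first stage, $u_i=t$ for $i\in Y$ and $u_i=h_i$ for $i\notin Y$. At a later stage, these two values are interchanged.

The floor at $P(t,Y)$ is $t$. At either stage, substitution shows that the slack of (11) at $P(t,Y)$ is

$$
\sum_{i\in Y}s_i\gamma_{i\pi_i}(\pi_i-t)^+ +\sum_{i\notin Y}s_i\gamma_{i\pi_i}(t-\pi_i)^+ .
\tag{12}
$$

Put $\alpha_i=s_i\gamma_{i0}$. Since $h_i>2r$, we have $\alpha_i\le s_i\gamma_{ij}\le2\alpha_i$ for all $j$. As $h_i$ ranges over $(2r,\infty)$, the number $\gamma_{i0}$ takes every value in $(0,1/2)$. We can therefore make $(\alpha_1,\dots,\alpha_d)$ proportional to any positive vector. We will always choose it increasing.

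A *triple* $\tau=(X,i,t)$ consists of a set $X$ of testers, a tester $i\notin X$, and a number $t\in\{0,\dots,r-1\}$. We associate with it the inequality (11) in which $\pi_i=t+1$, $\pi_e=0$ for $e\in X$, and $\pi_e=r$ for all other testers $e$. Let $\sigma_\tau(t',Y)$ be the slack of this inequality at $P(t',Y)$. We read four facts from (12).

- (F1) A tester $e\ne i$ contributes nothing to $\sigma_\tau(t',Y)$ unless it lies in the symmetric difference $X\triangle Y$.
- (F2) Tester $i$ contributes nothing if $i\in Y$ and $t'>t$, or if $i\notin Y$ and $t'\le t$.
- (F3) Tester $i$ contributes at least $\alpha_i$ if $i\in Y$ and $t'=t$.
- (F4) If no tester with index above $e$ contributes, then $\sigma_\tau(t',Y)\le2rd\,\alpha_e$.

**Factoring the slacks.** Suppose that a polyhedron $Q$ with $N$ inequalities projects onto $\operatorname{conv}\mathcal H$. We may assume $N\le rd$, since otherwise both parts of the theorem hold. Put $K=3r^2d^2$ and $C=2rdN$, so that $C<K$.

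Choose a point of $Q$ above each $P(t,Y)$. Let $\psi_\mu(t,Y)\ge0$ be the slack of the $\mu$th inequality of $Q$ at that point. By Farkas' lemma, $\sigma_\tau$ is a nonnegative combination of the $\psi_\mu$ plus a nonnegative constant. The constant is zero, because $\sigma_\tau(t,X)=0$ by (F1) and (F2). Thus

$$
\sigma_\tau=\sum_{\mu=1}^Nc_{\tau\mu}\psi_\mu,\qquad c_{\tau\mu}\ge0.
$$

Let $\tau=(X,i,t)$ and $i\in Y$. By (F3), some $\mu$ satisfies $c_{\tau\mu}\psi_\mu(t,Y)\ge\alpha_i/N$. We then say that $\mu$ *serves* $\tau$ at $Y$. Because $c_{\tau\mu}\psi_\mu\le\sigma_\tau$ at all test points, such a $\mu$ satisfies

$$
\psi_\mu(t,Y)>0,\qquad
\psi_\mu(t',Y')\le\frac{N\,\sigma_\tau(t',Y')}{\alpha_i}\,\psi_\mu(t,Y)\quad\text{for all }t',Y'.
\tag{13}
$$

*Proof of Theorem 6(a).* Choose $\alpha_i$ proportional to $K^{2^i}$. Call $X$ the *tail* of a triple $(X,i,t)$, and $X\cup\{i\}$ its *head*. Assign each triple to one index that serves it at its head. There are $rd\,2^{d-1}$ triples. It suffices to show that each index receives at most $2\cdot2^d$ of them, since then $N\ge rd/4$.

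Fix an index $\mu$, write $\psi=\psi_\mu$, and consider only the triples assigned to $\mu$.

Triples with the same head have the same $t$. To see this, let $\tau=(X,i,t)$ have head $Y$. For $t'>t$, facts (F1) and (F2) give $\sigma_\tau(t',Y)=0$, and so $\psi(t',Y)=0$ by (13). Hence $t$ is the largest value with $\psi(t,Y)>0$, and it is determined by $Y$.

Distinct triples with the same head therefore have distinct testers $i$. Call the one with the largest $i$ *leading*. There are at most $2^d$ leading triples. We complete the proof by showing that the non-leading triples have distinct tails.

Suppose that $\tau=(X,i,t)$ and $\tau'=(X,i',t')$ are distinct and non-leading. If $i=i'$, they have the same head and so coincide. We may thus assume $i<i'$. Let $Y$ and $Y'$ be their heads, so that $Y\triangle Y'=\{i,i'\}$. Put $a=\psi(t,Y)$ and $a'=\psi(t',Y')$. Both numbers are positive.

*Case 1: $t\le t'$.* By (F1) and (F2), only tester $i$ can contribute to $\sigma_{\tau'}(t,Y)$. So (F4) and (13) give

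$$
a\le C\,\frac{\alpha_i}{\alpha_{i'}}\,a'.
$$

The leading triple with head $Y$ is $(Y\setminus\{e\},e,t)$ for some $e>i$. Only testers $e$, $i$ and $i'$ can contribute to its slack at $P(t',Y')$. Hence

$$
a'\le C\,\frac{\max\{\alpha_e,\alpha_{i'}\}}{\alpha_e}\,a.
$$

Multiplying the two inequalities gives

$$
1\le \frac{C^2\alpha_i}{\min\{\alpha_e,\alpha_{i'}\}}\le \frac{C^2}{K^2}<1,
$$

a contradiction.

*Case 2: $t>t'$.* Only testers $i$ and $i'$ can contribute to $\sigma_\tau(t',Y')$. So

$$
a'\le C\,\frac{\alpha_{i'}}{\alpha_i}\,a.
$$

The leading triple with head $Y'$ is $(Y'\setminus\{e\},e,t')$ for some $e>i'$. We have $e\in X\subseteq Y$ and $t>t'$. By (F2), tester $e$ contributes nothing to the slack of this triple at $P(t,Y)$. By (F1), only $i$ and $i'$ can contribute. Hence

$$
a\le C\,\frac{\alpha_{i'}}{\alpha_e}\,a'.
$$

Multiplying, and using $2^e\ge2\cdot2^{i'}$ and $2^i\ge2$, we obtain

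$$
1\le \frac{C^2\alpha_{i'}^2}{\alpha_i\alpha_e}\le \frac{C^2}{K^2}<1,
$$

again a contradiction. There are thus at most $2^d$ non-leading triples. ∎

*Proof of Theorem 6(b).* Choose $\alpha_i=K^{2i-2d-2}$. Since $s_i=1$, the resulting bounds $h_i$ are rational numbers of $O(m\log m)$ bits.

Write $X\prec Y$ if $X\ne Y$ and the largest element $i$ of $X\triangle Y$ lies in $Y$. Any two distinct sets are comparable in this order. For each $t$ and each pair $X\prec Y$, choose an index that serves $(X,i,t)$ at $Y$. Let $\Lambda(t,Y)$ be the set of indices chosen as $X$ varies.

The index $\mu$ chosen for $t,X,Y$ has $\psi_\mu(t,X)=0$ by (13), whereas all members of $\Lambda(t,X)$ have positive slack at $P(t,X)$. So $\mu\in\Lambda(t,Y)\setminus\Lambda(t,X)$. For each $t$, the map $Y\mapsto\Lambda(t,Y)$ is therefore injective.

Next let $\mu\in\Lambda(t,Y)$. By (F1), (F4) and (13),

$$
\psi_\mu(t',Y)\le C\,\psi_\mu(t,Y)\qquad\text{for all }t'.
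$$

When $t'>t$, fact (F2) improves the factor $C$ to $C/K^2$. If $\mu$ also belonged to $\Lambda(t',Y)$ for some $t'>t$, we would get $\psi_\mu(t',Y)\le(C^2/K^2)\,\psi_\mu(t',Y)$, which is impossible. So for fixed $Y$, the $r$ sets $\Lambda(t,Y)$ are disjoint.

Now let $Y$ be uniformly random. By disjointness, some $t$ has $\mathbb E|\Lambda(t,Y)|\le N/r$. By injectivity, the random set $\Lambda(t,Y)$ has entropy $d$ bits. Let $H_2$ be the binary entropy function, which is concave and increases on $[0,1/2]$. Subadditivity of entropy over the $N$ membership indicators gives

$$
d\le N\,H_2(1/r)\le\frac Nr\log_2(3r).
$$

Hence $N\ge r(m-r)/\log_2(3r)$. ∎
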